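\documentclass{article}
\usepackage[left=2.25cm, right=2.25cm, top=3.00cm, bottom=2.00cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathds{E}}
\renewcommand{\P}{\mathds{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\allowdisplaybreaks

\title{The Exact Asymptotic Regret of Thompson Sampling\\ in the Position-Based Model and Other Structured Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
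Filling a multi-position display, choosing a path in a network and controlling a Markov decision process are bandit problems in which the actions share one unknown parameter. Thompson Sampling (TS) is a standard tool for them. Its exact regret, however, is essentially known only for independent arms, and many guarantees beyond that case concern modified algorithms. We analyze unmodified TS in models with finite or Gaussian observations and a log-concave likelihood. We prove that its expected regret is logarithmic at every parameter, and that its exploration obeys an equilibrium condition, which we solve in three settings. In Gaussian linear bandits and semi-bandits, TS explores according to a D-optimal design: it is asymptotically optimal for the sum of the \emph{squared} gaps. In the position-based click model, we obtain its regret constant with known and with unknown position bias. This disproves the optimality conjecture of Lagr\'ee, Vernade and Capp\'e and identifies the instances on which it holds. In episodic Markov decision processes with full support, posterior sampling is asymptotically optimal.
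\end{abstract}

\section{Introduction}

A website that displays a list of items learns about many other lists at the same time, because the same items could have been shown in other positions. Bandit problems with this kind of shared information are called \emph{structured}. Their asymptotic regret lower bound is the value of an optimization problem \cite{graves}, and the general algorithms that attain it solve this problem explicitly \cite{ossb}. Practitioners often prefer Thompson Sampling (TS) \cite{thompson}, which draws a parameter from the posterior and plays the best action for that draw.

For independent arms, nothing is lost by doing so. TS attains the lower bound for Bernoulli and multinomial arms \cite{kkm,ag,riou}, and also with multiple plays \cite{mpts}. Lagr\'ee, Vernade and Capp\'e \cite{lvc} derived the lower bound for the position-based model (PBM) and conjectured from simulations that TS attains it as well. They also asked what can be guaranteed when the position bias is uncertain. A dedicated algorithm for unknown bias was given in \cite{kht}, whereas the regret of the posterior sampling approach is listed as unknown in \cite[Table~1]{unirank}.

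Both questions are instances of a general one: what is the regret of TS in a structured bandit? The available answers are partial. Gopalan, Mannor and Mansour \cite{gmm} give a high-probability upper bound for finitely supported priors, and \cite{gm} develops this approach for Markov decision processes (MDPs). For semi-bandits, logarithmic bounds are known up to multiplicative factors \cite{wangchen,perrault}. The standard frequentist analyses of linear bandits and MDPs inflate the posterior or take the best of several draws \cite{aglin,abeille,tiapkin}. A recent variant, whose prior bears only on the identity of the best arm, has a sharp constant in unimodal bandits \cite{mints}. On the negative side, Lattimore and Szepesv\'ari \cite{endopt} argue on a linear example that TS can be far from optimal. To our knowledge, the regret constant of TS itself has not been determined in the PBM, in linear bandits, in general semi-bandits or in MDPs.

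The first obstacle is that TS may neglect the optimal action for a long time after a few unlucky observations. The classical arguments against this event use the product form of the posterior. We replace them by a dilation inequality that holds for all log-concave likelihoods. The second obstacle is that each action is informative about the others, so the numbers of plays cannot be studied one at a time. We show that they satisfy an equilibrium condition (Theorem~\ref{th:main}), with the following consequences.
\begin{itemize}
\item In Gaussian linear bandits and semi-bandits, the sum of the squared gaps of the actions played is equivalent to $2\sigma^2m\log T$, where $\sigma^2$ is the noise variance and $m$ is the number of directions that the optimal action leaves unobserved. No uniformly efficient algorithm does better. The regret constant is given by a D-optimal design (Theorem~\ref{th:gauss}).
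\item In the PBM with known bias, TS eventually explores in the last position only. Its regret can exceed the lower bound by an arbitrarily large factor. Unknown bias adds one explicit term for each pair of adjacent positions (Theorem~\ref{th:pbm}).
\item In episodic MDPs with full support, posterior sampling with one draw per episode attains the lower bound (Theorem~\ref{th:mdp}).
\end{itemize}

Section~\ref{sec:model} describes the models and the dilation inequality. Section~\ref{sec:main} contains the general theorem, and Section~\ref{sec:const} derives the regret constants. The longer proofs are in the appendices.

\section{Setting and Posterior Concentration}
\label{sec:model}

The parameter set $\Theta\subset\mathbb{R}^q$ is open and convex, and the action set $\cA$ is finite. Under the parameter $\lambda$, action $a$ produces an observation with density $p_a(\cdot\,;\lambda)$ and a reward with mean $\mu_a(\lambda)$. We write $\mu^*(\lambda)=\max_a\mu_a(\lambda)$ and $\Theta_a=\{\lambda\in\Theta:\mu_a(\lambda)=\mu^*(\lambda)\}$.

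The true parameter $\theta\in\Theta$ is fixed, and all probabilities and expectations are taken under $\theta$. At round $t$ the learner plays $A(t)$ and observes $Z(t)$. With $\Delta_a=\mu^*(\theta)-\mu_a(\theta)$ and $N_a(T)=\sum_{t\le T}\mathds{1}\{A(t)=a\}$, the regret is
\[
R(T)=\sum_{a\in\cA}\Delta_aN_a(T).
\]
We denote by $I_a(\theta,\lambda)$ the Kullback-Leibler divergence $\KL(p_a(\cdot\,;\theta),p_a(\cdot\,;\lambda))$, and by $d(\cdot,\cdot)$ the divergence between Bernoulli laws. The letter $C$ stands for a positive constant that may change from line to line. It may depend on the model and on $\theta$, but not on time.

Given a prior density $\pi$, the posterior $\Pi_t$ after $t$ rounds has density proportional to $\pi e^{\ell_t}$, where
\[
\ell_t(\lambda)=\sum_{s=1}^t\log\frac{p_{A(s)}(Z(s);\lambda)}{p_{A(s)}(Z(s);\theta)}.
\]
TS draws $\tilde\theta_t\sim\Pi_t$ and plays an action $A(t+1)$ that maximizes $\mu_a(\tilde\theta_t)$. Ties are broken arbitrarily.

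\begin{definition}\label{def:model}
The model is \emph{log-concave} if the following conditions hold.
\begin{enumerate}
\item For each action $a$ there is a linear map $M_a$ such that one of two cases applies.

\emph{Finite case:} the observation takes finitely many values $z$, each $p_a(z;\cdot)$ is positive and log-concave on $\Theta$, and $p_a(\cdot\,;\lambda)=p_a(\cdot\,;\lambda')$ if and only if $M_a\lambda=M_a\lambda'$.

\emph{Gaussian case:} the observation is Gaussian with mean $M_a\lambda$ and covariance $\sigma^2\mathrm{Id}$.
\item The reward is a known function of the action and the observation, affine in the observation in the Gaussian case.
\item There is a positive, integrable, log-concave function $\rho$ on $\Theta$ such that $\pi/\rho$ lies between two positive constants.
\end{enumerate}
\end{definition}

We assume throughout that the model is log-concave. Examples are Gaussian linear bandits, logistic bandits, Bernoulli and Gaussian semi-bandits with independent components, the cascade model, multinomial logit choice models, and the click models and MDPs of Section~\ref{sec:const}. The prior need not be a product. It can be any non-degenerate Gaussian law, or any density bounded above and below on a bounded $\Theta$.

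In all these models $\ell_t$ is concave and $\ell_t(\theta)=0$. Hence $F_t=\rho e^{\ell_t}/\rho(\theta)$ is log-concave and $F_t(\theta)=1$. The next lemma compares the posterior mass of a set with that of a copy shrunk towards $\theta$. Such scaling arguments are classical in convex geometry; see for instance \cite{lovasz}.

\begin{lemma}\label{lem:dilation}
For every measurable $B\subset\Theta$ and every $\varepsilon\in(0,1)$,
\[
\Pi_t(B)\le C\varepsilon^{-q}\Big(\sup_BF_t\Big)^{1-\varepsilon}\,\Pi_t\big(\theta+\varepsilon(B-\theta)\big),
\qquad\text{with } C=\frac{\sup(\pi/\rho)}{\inf(\pi/\rho)}.
\]
\end{lemma}

\begin{proof}
Log-concavity gives $F_t(\theta+\varepsilon(\lambda-\theta))\ge F_t(\lambda)^\varepsilon$. By a change of variables,
\[
\int_{\theta+\varepsilon(B-\theta)}F_t\ \ge\ \varepsilon^q\int_BF_t^{\varepsilon}\ \ge\ \varepsilon^q\Big(\sup_BF_t\Big)^{\varepsilon-1}\int_BF_t.\qedhere
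\]
\end{proof}

\begin{corollary}\label{cor:post}
For all $x\ge0$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:tail}
\Pi_t(\ell_t\le-x)\le C\varepsilon^{-q}e^{-(1-\varepsilon)x}.
\end{equation}
For every open ball $U\subset\Theta$ centered at $\theta$, there are constants $C,\beta>0$ such that, for all $t$ and $x$,
\begin{equation}\label{eq:ball}
\sup_\Theta\ell_t\le x\quad\Longrightarrow\quad\Pi_t(U)\ge C^{-1}e^{-x+\beta\sqrt x}.
\end{equation}
\end{corollary}

\begin{proof}
An integrable log-concave function with positive integral decays exponentially \cite[Lemma~2.2.1]{bgvv}. Thus $\rho(\lambda)/\rho(\theta)\le Ce^{-\gamma|\lambda-\theta|}$ for some $\gamma>0$. In particular $F_t\le Ce^{\ell_t}$, and \eqref{eq:tail} follows from Lemma~\ref{lem:dilation}.

Let $r$ be the radius of $U$ and $b=\gamma r/8$. For $j\ge2$, apply the lemma with $\varepsilon=1/j$ to the shell $B_j=\{\lambda\in\Theta:(j-1)r\le|\lambda-\theta|<jr\}$, whose shrunk copy lies in $U$. We have $\sup_{B_j}F_t\le Ce^{x-\gamma r(j-1)}$ and $(j-1)^2/j\ge j/4$, so
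\[
\Pi_t(B_j)\le Cj^qe^{x-x/j-2bj}\,\Pi_t(U)\le Cj^qe^{-bj}e^{x-2\sqrt{bx}}\,\Pi_t(U).
\]
Summing over $j$ gives $1\le(1+Ce^{x-2\sqrt{bx}})\Pi_t(U)$. Since $x-2\sqrt{bx}\ge-b$, this is \eqref{eq:ball} with $\beta=2\sqrt b$.
\end{proof}

\section{Asymptotic Behavior of Thompson Sampling}
\label{sec:main}

\subsection{Existing results for structured bandit problems}

Suppose that $\theta$ has a unique optimal action $a^*$. Let
\[
B(\theta)=\{\lambda\in\Theta: I_{a^*}(\theta,\lambda)=0,\ \mu^*(\lambda)>\mu^*(\theta)\}
\]
be the set of parameters under which $a^*$ behaves as under $\theta$ but is no longer optimal. For a vector $c=(c_a)_{a\neq a^*}$ with non-negative entries, put
\[
\cI_c(\lambda)=\sum_{a\ne a^*}c_aI_a(\theta,\lambda),
\qquad
\cC(\theta)=\{c\succeq0:\ \cI_c(\lambda)\ge1\text{ for all }\lambda\in B(\theta)\}.
\]
We call the elements of $\cC(\theta)$ \emph{feasible}. They form a closed convex set.

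An algorithm is uniformly efficient if its expected regret is $o(T^\alpha)$ for every parameter and every $\alpha>0$. For such an algorithm, every limit point of $(\E N_a(T)/\log T)_{a\ne a^*}$ is feasible; see \cite{graves} and \cite[Proposition~3]{lvc}. It follows that
\begin{equation}\label{eq:GL}
\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge f(\theta):=\inf_{c\in\cC(\theta)}\sum_{a\neq a^*}\Delta_ac_a.
\end{equation}
We say that the algorithm is asymptotically optimal at $\theta$ when $\E R(T)/\log T\to f(\theta)$.

The analysis of \cite{gmm} rests on the idea that TS stops playing an action once about $\log T$ units of information have been collected against the parameters that favor it. We use the same idea, through the quantity
\[
G_a(c)=\lim_{\eta\downarrow0}\ \inf\{\cI_c(\lambda):\lambda\in\Theta_a,\ I_{a^*}(\theta,\lambda)\le\eta\},
\qquad\inf\emptyset=\infty.
\]

\subsection{Equilibrium condition}

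Let $c(t)=(N_a(t)/\log t)_{a\ne a^*}$.

\begin{theorem}\label{th:main}
In a log-concave model, TS has the following properties at every $\theta\in\Theta$.
\begin{itemize}
\item[(i)] There are a constant $C$ and an integrable random variable $\xi$ such that $N_a(T)\le C\log T+\xi$ for all $T$ and all $a$ with $\Delta_a>0$. In particular, $\E R(T)=O(\log T)$.
\end{itemize}
If the optimal action is unique, then almost surely:
\begin{itemize}
\item[(ii)] every limit point of $c(t)$ is feasible;
\item[(iii)] for each $a\neq a^*$, every limit point $c$ of $c(t)$ along the rounds with $A(t+1)=a$ satisfies $G_a(c)\le1$.
\end{itemize}
\end{theorem}

By (ii), TS collects the information that the lower bound requires. By (iii), it plays an action only while the parameters favoring that action have not been ruled out. Unlike in \eqref{eq:GL}, no cost is being minimized. The domination in (i) turns every almost sure limit of $c(T)$ or of $R(T)/\log T$ into a limit in $L^1$, and hence in expectation.

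\begin{remark}
When the observation is a Bernoulli reward, $G_a(c)\ge c_a\,d(\mu_a(\theta),\mu^*(\theta))$. Since $c_a(t)$ does not increase between two plays of $a$, the theorem gives $\limsup_T\E N_a(T)/\log T\le1/d(\mu_a(\theta),\mu^*(\theta))$. In logistic bandits, for example, TS is therefore asymptotically no worse than an optimal algorithm that ignores the structure.
\end{remark}

\subsection{Analysis step by step}

\paragraph*{Step 1: Controlling the maximal likelihood ratio.}
The following bound is proved in Appendix~\ref{app:dev} by peeling, in the manner of \cite{klucb,magureanu}.

\begin{lemma}\label{lem:W}
There is a non-decreasing random sequence $(W_t)$ such that $\sup_\Theta\ell_s\le W_t$ for all $s\le t$ and
\[
\P(W_t\ge x)\le C(x\log t)^Ce^{-x}\qquad\text{for all } t\ge3,\ x\ge4.
\]
Moreover, $W_t=o(\log t)$ almost surely.
\end{lemma}

\paragraph*{Step 2: Showing that optimal actions are played.}
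Let $N^*(t)$ be the number of plays of optimal actions up to round $t$. The next proposition has the role of Proposition~1 in \cite{kkm}.

\begin{proposition}\label{prop:opt}
The events $E_t=\{W_t\le2\log t,\ N^*(t)>\log^2t\}$ satisfy $\sum_t\P(E_t^c)<\infty$.
\end{proposition}

\begin{proof}
The means are continuous, so there is a ball $U$ around $\theta$ on which every optimal action is also optimal for $\theta$. Take $\beta$ from \eqref{eq:ball} and set $x_t=\log t+\frac\beta2\sqrt{\log t}$, which is at most $2\log t$ for large $t$. By Lemma~\ref{lem:W},
\[
\P(W_t>x_t)\le C(\log t)^C\,t^{-1}e^{-\frac\beta2\sqrt{\log t}},
\]
and this is summable. On $\{W_t\le x_t\}$, inequality \eqref{eq:ball} gives
\[
\sum_{s=0}^{t-1}\Pi_s(U)\ge C^{-1}e^{\frac\beta2\sqrt{\log t}}=:n_t.
\]
Given the past, round $s+1$ uses an optimal action with probability at least $\Pi_s(U)$. As $1-1/e\ge1/2$, the process $\exp\big(-N^*(t)+\frac12\sum_{s<t}\Pi_s(U)\big)$ is a supermartingale. By Markov's inequality,
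\[
\P\big(W_t\le x_t,\ N^*(t)\le\log^2t\big)\le\exp(\log^2t-n_t/2).
\]
This is summable because $n_t$ grows faster than any power of $\log t$.
\end{proof}

The term $\beta\sqrt x$ in \eqref{eq:ball} is what makes this work. Without it, the first probability would be of order at least $1/t$.

\paragraph*{Step 3: Comparing posterior masses with $1/t$.}
By \eqref{eq:tail}, the draw $\tilde\theta_t$ eventually has log-likelihood ratio at least $-(1+o(1))\log t$. This leads to (i) and (iii). Conversely, a neighborhood of a point of $B(\theta)$ cannot keep a posterior mass much larger than $1/t$, since it would then cause too many suboptimal plays. This leads to (ii). The complete arguments are in Appendix~\ref{app:main}.

\section{Exact Regret Constants}
\label{sec:const}

From now on the optimal action is assumed to be unique.

\subsection{Regret in Gaussian linear bandits and semi-bandits}

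Let $\Theta=\mathbb{R}^q$. We consider two models.
\begin{itemize}
\item \emph{Linear bandit.} Action $a$ has a feature vector $x_a$. Its reward is observed, and is Gaussian with mean $\langle x_a,\lambda\rangle$ and variance $\sigma^2$. Let $y_a$ be the projection of $x_a$ on $x_{a^*}^\perp$, let $E$ be the span of the $y_a$, and put $Y_a=y_ay_a^\top$.
\item \emph{Semi-bandit.} Actions are subsets of $\{1,\dots,q\}$. Each $i\in a$ yields an independent Gaussian observation with mean $\lambda_i$ and variance $\sigma^2$, and the reward is their sum. Let $y_a$ be the indicator vector of $a\setminus a^*$, let $E$ be the span of the coordinates in $\bigcup_a(a\setminus a^*)$, and put $Y_a=\mathrm{diag}(y_a)$.
\end{itemize}
In both models we view $Y_a$ as an operator on $E$ and assume that $m=\dim E\ge1$. In a linear bandit with spanning features and $x_{a^*}\ne0$, one has $m=q-1$. A \emph{D-optimal design} is here a probability vector $(w_a)_{a\neq a^*}$ that maximizes
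\[
\det\Big(\sum_{a\ne a^*}w_aY_a/\Delta_a^2\Big).
\]

\begin{theorem}\label{th:gauss}
In both models, every uniformly efficient algorithm satisfies
\[
\liminf_{T\to\infty}\frac{1}{\log T}\,\E\sum_{t=1}^T\Delta_{A(t)}^2\ge2\sigma^2m,
\]
and TS satisfies
\[
\frac1{\log T}\sum_{t=1}^T\Delta_{A(t)}^2\longrightarrow2\sigma^2m\qquad\text{almost surely and in }L^1.
\]
Under TS, all limit points of $\E c(T)$, and almost surely all limit points of $c(T)$, have the form $c_a=2\sigma^2m\,w_a/\Delta_a^2$ for a D-optimal design $w$. If this design is unique, as it is for Lebesgue-almost every linear instance $(\theta,(x_a)_a)$, then
\[
\frac{R(T)}{\log T}\longrightarrow2\sigma^2m\sum_{a\ne a^*}\frac{w_a}{\Delta_a}\qquad\text{almost surely and in }L^1.
\]
In the semi-bandit, whether or not the design is unique,
\begin{equation}\label{eq:semi}
\limsup_{T\to\infty}\frac{\E R(T)}{\log T}\le\sum_{i\notin a^*}\frac{2\sigma^2}{\min_{a\ni i}\Delta_a}.
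\end{equation}
\end{theorem}

In other words, TS solves the program \eqref{eq:GL} with $\Delta_a^2$ in place of $\Delta_a$. The proof, given in Appendix~\ref{app:gauss}, shows that its suboptimal plays asymptotically follow Wynn's sequential construction of D-optimal designs \cite{wynn}. It also uses the duality of Kiefer and Wolfowitz \cite{kw}. A connection between TS and squared regret was proposed from a Bayesian point of view in \cite{qu}. The bound \eqref{eq:semi} has no factor depending on the size of the actions, whereas the bounds of \cite{perrault} contain the square of its logarithm.

As an illustration, take the example of \cite{endopt}, with $\theta=(1,0)$ and features $(1,0)$, $(0,1)$ and $(1-\eta,2\eta)$. Here $m=1$ and the design is concentrated on the third action. Hence $\E R(T)/\log T\to2\sigma^2/\eta$, while exploring with the second action shows that $f(\theta)\le8\sigma^2$.

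\subsection{Regret in the PBM}

An action is a list of $L$ distinct items among $K>L$. Item $k$ in position $l$ is clicked with probability $\kappa_l\theta_k$, independently of the other positions. The clicks are observed, and the reward is their number. We assume that $1\ge\kappa_1>\dots>\kappa_L>0$ and that $\theta\in(0,1)^K$ satisfies $\theta_1>\dots>\theta_L>\max_{k>L}\theta_k$.

When $\kappa$ is known, we take $\Theta=(0,1)^K$. The algorithm PBM-TS of \cite{lvc} is TS with the uniform prior. Let $v_{k,l}=(1,\dots,l-1,k,l,\dots,L-1)$. The lower bound of \cite[Theorem~6]{lvc} is
\begin{equation}\label{eq:lvc}
f(\theta)=\sum_{k>L}\ \min_{l\le L}\frac{\Delta_{v_{k,l}}}{d(\kappa_l\theta_k,\kappa_l\theta_L)}.
\end{equation}

When $\kappa$ is unknown, we normalize $\kappa_1=1$ and assume that the order of the positions is known, as in \cite{kht}. The unknowns then range over $\{\theta\in(0,1)^K,\ 1>\kappa_2>\dots>\kappa_L>0\}$. This model is log-concave in the coordinates $(\log\theta_k,\log\kappa_l)$. Indeed, the domain is convex, $x\mapsto\log(1-e^x)$ is concave, and the uniform prior becomes log-linear.

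\begin{theorem}\label{th:pbm}
Let the prior density of the unknown probabilities lie between two positive constants. Under TS, $R(T)/\log T$ converges almost surely and in $L^1$. If $\kappa$ is known, the limit is
\begin{equation}\label{eq:known}
f_{\rm TS}(\theta)=\sum_{k>L}\frac{\kappa_L(\theta_L-\theta_k)}{d(\kappa_L\theta_k,\kappa_L\theta_L)}.
\end{equation}
If $\kappa$ is unknown, the limit is
\begin{equation}\label{eq:unknown}
f_{\rm TS}(\theta)+\sum_{l=2}^{L}\frac{(\kappa_{l-1}-\kappa_l)(\theta_{l-1}-\theta_l)}{d(\kappa_{l-1}\theta_l,\kappa_{l-1}\theta_{l-1})+d(\kappa_l\theta_{l-1},\kappa_l\theta_l)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pbm}. The theorem settles the conjecture of \cite{lvc}.

\begin{corollary}
PBM-TS is asymptotically optimal at $\theta$ if and only if $l=L$ attains every minimum in \eqref{eq:lvc}. The ratio $f_{\rm TS}(\theta)/f(\theta)$ is at most $(1-\kappa_L\theta_L)/(1-\kappa_1\theta_L)$. It is unbounded over the instances with $K=3$ and $L=2$.
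\end{corollary}

\begin{proof}
The terms of \eqref{eq:known} are those of \eqref{eq:lvc} with $l=L$, which gives the first claim.\footnote{The discussion after Theorem~6 in \cite{lvc} presents the quantity \eqref{eq:known} as a lower bound on \eqref{eq:lvc}. The inequality goes in the other direction.} For the second, combine $\Delta_{v_{k,l}}\ge\kappa_l(\theta_L-\theta_k)$ with
\[
\frac{d(\kappa_l\theta_k,\kappa_l\theta_L)}{\kappa_l}=\int_{\theta_k}^{\theta_L}\frac{x-\theta_k}{x(1-\kappa_lx)}\,dx\le\frac{1-\kappa_L\theta_L}{1-\kappa_1\theta_L}\cdot\frac{d(\kappa_L\theta_k,\kappa_L\theta_L)}{\kappa_L}.
\]
For the third, take $\kappa=(1,\frac12)$ and $\theta=(1-\eta,1-2\eta,\frac12)$, and let $\eta\to0$. Then $f(\theta)\le1/d(\frac12,1-2\eta)\to0$, whereas $f_{\rm TS}(\theta)\to1/(4d(\frac14,\frac12))>0$.
\end{proof}

This is consistent with the good empirical behavior reported in \cite{lvc}. The last position is the best one for exploration in their main simulation. In their advertising data all the $\theta_k$ are below $0.15$, so the ratio is below $1.18$.

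\subsection{Regret in episodic reinforcement learning}

Consider an MDP with horizon $H$, finitely many states, controls and reward values, and a known initial law with full support. For each triple $j=(h,s,u)$ of a step, a state and a control, the pair $(r,s')$ of the reward and the next state has an unknown law $\theta_j$ with full support.

One round is one episode. An action is a deterministic Markov policy, and the observation is the trajectory. The parameter set is a product of open simplices, and the probability of a trajectory is proportional to a product of coordinates. The model is therefore log-concave, for instance under independent Dirichlet priors with parameters at least one. TS is then the algorithm PSRL \cite{strens,psrl}.

Let $V^*$ be the optimal value function under $\theta$, with $V_{H+1}^*=0$. We assume that the optimal control is unique at each $(h,s)$. For $j=(h,s,u)$, put
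\[
g_j(\nu)=\E_{(r,s')\sim\nu}\big[r+V^*_{h+1}(s')\big]-V^*_h(s),
\qquad
\mathcal{K}_j=\min\{\KL(\theta_j,\nu):g_j(\nu)\ge0\}.
\]
The gap of $j$ is $\mathrm{gap}_j=-g_j(\theta_j)$, and $j$ is suboptimal when its gap is positive.

\begin{theorem}\label{th:mdp}
For any prior as in Definition~\ref{def:model}, PSRL is asymptotically optimal. More precisely,
\[
\frac{R(T)}{\log T}\longrightarrow\sum_{j\text{ suboptimal}}\frac{\mathrm{gap}_j}{\mathcal{K}_j}=f(\theta)\qquad\text{almost surely and in }L^1.
\]
\end{theorem}

This constant is the episodic form of the bound of Burnetas and Katehakis \cite{bk}, who attained it with an index policy. The proof is in Appendix~\ref{app:mdp}.

\section*{Conclusion}

Unmodified Thompson Sampling has logarithmic expected regret in every log-concave model, and its exploration obeys an equilibrium condition. This equilibrium is optimal in MDPs with full support. It minimizes the squared gaps in Gaussian linear bandits and semi-bandits. In the PBM it is optimal exactly when the last position is the best one for exploration.

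Our results are asymptotic. The additive term $\E\xi$ may be exponential in the dimension, a behavior that TS is known to exhibit \cite{zhangcombes}. We also do not claim that $c(t)$ converges in every log-concave model. Whether it does in logistic bandits, or in general Bernoulli semi-bandits, is left open.

\appendix

\section{Properties of the Likelihood Ratio}
\label{app:dev}

We attach to each action an i.i.d.\ sequence of observations, independently across actions. The $n$-th play of an action reveals the $n$-th term of its sequence.

Let $\phi_a(\lambda)$ be the probability vector $p_a(\cdot\,;\lambda)$ in the finite case, and $M_a\lambda/\sigma$ in the Gaussian case. The mean $\mu_a(\lambda)$ is an affine function of $\phi_a(\lambda)$. Let $\hat\phi_{a,n}$ be the empirical counterpart of $\phi_a(\theta)$ after $n$ observations. We write $\KL(\phi,\phi')$ for the divergence between the corresponding laws. It is convex in $\phi$ and satisfies $\KL(\phi,\phi')\ge|\phi-\phi'|^2/2$, by Pinsker's inequality in the finite case and with equality in the Gaussian case. Define
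\[
J_{a,n}=\KL(\hat\phi_{a,n},\phi_a(\theta)),\qquad W_t=\sum_{a\in\cA}\ \max_{1\le n\le t}nJ_{a,n}.
\]
Then $\ell_t=\sum_a\ell_{a,N_a(t)}$, where $\ell_{a,0}=0$ and
\begin{equation}\label{eq:llr}
\ell_{a,n}(\lambda)=nJ_{a,n}-n\,\KL(\hat\phi_{a,n},\phi_a(\lambda))\le nJ_{a,n}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:W}}

The bound $\sup\ell_s\le W_t$ follows from \eqref{eq:llr}. Let $k$ be an upper bound on the number of coordinates of all the $\phi_a$. For $\eta\in(0,1)$ and $n\ge1$,
\begin{equation}\label{eq:mgf}
\E\,e^{(1-\eta)nJ_{a,n}}\le\eta^{-k}.
\end{equation}
In the Gaussian case this holds because $2nJ_{a,n}$ is a chi-squared variable. In the finite case it follows from the main theorem of \cite{ragrawal}: on an alphabet of size $k$, one has $\E e^{xJ_{a,n}}\le(1-x/n)^{-(k-1)}$ for $0\le x<n$.

The sequence $(\hat\phi_{a,n})_n$ is a reverse martingale. By convexity, $(e^{(1-\eta)n_0J_{a,n}})_{n\ge n_0}$ is a reverse submartingale for each $n_0$. Doob's inequality and \eqref{eq:mgf} give
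\[
\P\big(\exists n\ge n_0:\ n_0J_{a,n}\ge x\big)\le\eta^{-k}e^{-(1-\eta)x}.
\]
Let $\eta\le1/4$ and $t\ge3$. Cover $\{1,\dots,t\}$ by at most $3\eta^{-1}\log t$ intervals $[(1+\eta)^i,(1+\eta)^{i+1})$. If $n$ lies in an interval with smallest integer $n_0$, then $n_0\ge(1-\eta)n$. Hence
\[
\P\Big(\max_{n\le t}nJ_{a,n}\ge x\Big)\le3\eta^{-k-1}(\log t)\,e^{-(1-2\eta)x}.
\]
Integrating this tail yields $\E\exp\big((1-3\eta)\max_{n\le t}nJ_{a,n}\big)\le4\eta^{-k-2}\log t$. The maxima are independent across actions. Markov's inequality with $\eta=1/x$ therefore gives
\[
\P(W_t\ge x)\le e^3\big(4x^{k+2}\log t\big)^{|\cA|}e^{-x}.
\]
Finally, $\sum_j\P(W_{2^j}\ge\sqrt j)<\infty$. By the Borel-Cantelli lemma and monotonicity, $W_t=O(\sqrt{\log t})$ almost surely.\qed

\subsection{Three further estimates}

\begin{lemma}\label{lem:llr}
For every action $a$, the following statements hold.
\begin{itemize}
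\item[(a)] For all $n$ and $\lambda$, $\ \ell_{a,n}(\lambda)\le2nJ_{a,n}-\frac n4|\phi_a(\lambda)-\phi_a(\theta)|^2$.
\item[(b)] For each compact subset of $\Theta$ there is $C$ such that $|\ell_{a,n}(\lambda)+nI_a(\theta,\lambda)|\le Cn\sqrt{J_{a,n}}$ on this subset.
\item[(c)] There is $C$ such that, almost surely, for each $\eta\in(0,1)$ and all large $n$,
\[
\ell_{a,n}(\lambda)\le-(1-\eta)nI_a(\theta,\lambda)+C\eta n\qquad\text{for all }\lambda\in\Theta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $x=\phi_a(\lambda)-\phi_a(\theta)$ and $y=\hat\phi_{a,n}-\phi_a(\theta)$, so that $|y|^2\le2J_{a,n}$.

(a) Use \eqref{eq:llr} and $\KL(\hat\phi_{a,n},\phi_a(\lambda))\ge\frac12|x-y|^2\ge\frac14|x|^2-\frac12|y|^2$.

(b) We have $\ell_{a,n}(\lambda)+nI_a(\theta,\lambda)=n\langle y,\psi(\lambda)\rangle$. Here $\psi(\lambda)=x$ in the Gaussian case, and $\psi(\lambda)_z=\log(p_a(z;\lambda)/p_a(z;\theta))$ in the finite case. The map $\psi$ is continuous, hence bounded on compact sets.

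(c) By the law of large numbers, $y\to0$. In the Gaussian case, $\langle y,x\rangle\le\eta I_a(\theta,\lambda)+|y|^2/(2\eta)$, and $|y|\le\eta$ for large $n$. In the finite case, for large $n$ we can write $\hat\phi_{a,n}=(1-\eta)\phi_a(\theta)+\eta\nu$ with $\nu$ a probability vector. Then $\ell_{a,n}(\lambda)/n=-(1-\eta)I_a(\theta,\lambda)+\eta\langle\nu,\psi(\lambda)\rangle$, and $\psi(\lambda)_z\le-\log p_a(z;\theta)$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsection{Logarithmic number of suboptimal plays}

Fix $a$ with $\Delta_a>0$. If $\lambda\in\Theta_a$ and $b$ is optimal for $\theta$, then
\[
\big(\mu_a(\lambda)-\mu_a(\theta)\big)+\big(\mu_b(\theta)-\mu_b(\lambda)\big)\ge\Delta_a.
\]
The means are affine in $\phi$. Hence there is $\gamma>0$, independent of $\lambda$ and $b$, such that
\[
|\phi_a(\lambda)-\phi_a(\theta)|^2+|\phi_b(\lambda)-\phi_b(\theta)|^2\ge4\gamma.
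\]
Let $C_0=8/\gamma$, and suppose that $E_t$ holds and $N_a(t)\ge C_0\log t$. For $t$ beyond a deterministic threshold, some optimal action $b$ also satisfies $N_b(t)\ge C_0\log t$. By Lemma~\ref{lem:llr}(a),
\[
\sup_{\Theta_a}\ell_t\le2W_t-\gamma C_0\log t\le-4\log t.
\]
Inequality \eqref{eq:tail} with $\varepsilon=1/2$ then gives $\Pi_t(\Theta_a)\le Ct^{-2}$. For large $t$ we obtain
\[
\P\big(A(t+1)=a,\ N_a(t)\ge C_0\log t\big)\le\E\big[\Pi_t(\Theta_a)\mathds{1}\{N_a(t)\ge C_0\log t\}\big]\le\P(E_t^c)+Ct^{-2}.
\]
By Proposition~\ref{prop:opt}, the number $\xi_a$ of rounds $t\ge1$ at which the event on the left occurs is integrable. Since $N_a(T)\le C_0\log T+2+\xi_a$, statement (i) follows.

In the rest of this appendix $a^*$ is unique. By (i), almost surely $c(t)$ is bounded and $N_{a^*}(t)\sim t$.

\subsection{Feasibility of the limit points}

By L\'evy's extension of the Borel-Cantelli lemma, a sum of indicators is almost surely equivalent to the sum of their conditional probabilities whenever the latter diverges. Together with (i), this shows that almost surely
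\begin{equation}\label{eq:comp}
\sum_{t<T}\Pi_t(\Theta\setminus\Theta_{a^*})=O(\log T).
\end{equation}
Fix a trajectory on which \eqref{eq:comp} holds, $c(t)$ is bounded and $W_t=o(\log t)$.

Let $\lambda\in B(\theta)$ and $h=\lambda-\theta$, so that $M_{a^*}h=0$. Let $U$ be a ball centered at $\theta$, so small that the closures of $U$ and $U+h$ lie in $\Theta$ and that $U+h$ does not meet $\Theta_{a^*}$. Put $k_b=\sup_{U+h}I_b(\theta,\cdot)$ for $b\ne a^*$.

For $u\in U$, the observations of $a^*$ have the same likelihood under $u$ and $u+h$. For the other actions we apply Lemma~\ref{lem:llr}(b) at $u+h$ and \eqref{eq:llr} at $u$. This gives
\[
\ell_t(u+h)-\ell_t(u)\ge-\sum_{b\ne a^*}\Big(k_bN_b(t)+C\sqrt{N_b(t)W_t}\Big)-W_t=-\sum_{b\neq a^*}k_bN_b(t)-o(\log t).
\]
The prior is bounded above and below on both balls, and $\Pi_t(U)\ge C^{-1}e^{-W_t}$ by \eqref{eq:ball}. Therefore
\[
\Pi_t(\Theta\setminus\Theta_{a^*})\ge\Pi_t(U+h)\ge\exp\Big(-\sum_{b\ne a^*}k_bN_b(t)-o(\log t)\Big).
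\]
Sum over $T/2\le t<T$, use $N_b(t)\le N_b(T)$, and compare with \eqref{eq:comp}. We get $\sum_bk_bN_b(T)\ge(1-o(1))\log T$. Thus every limit point $c$ satisfies $\sum_bk_bc_b\ge1$. Letting the radius of $U$ tend to zero gives $\cI_c(\lambda)\ge1$, which proves (ii).

\subsection{Condition at the time of a play}

For $\varepsilon\in(0,1)$, inequality \eqref{eq:tail} gives
\[
\P\Big(\ell_t(\tilde\theta_t)\le-\frac{1+\varepsilon}{1-\varepsilon}\log t\Big)\le C\varepsilon^{-q}t^{-1-\varepsilon}.
\]
By the Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:draw}
\ell_t(\tilde\theta_t)\ge-(1+o(1))\log t.
\end{equation}
Let $t\to\infty$ along a subsequence on which $A(t+1)=a$ and $c(t)\to c$. Then $\tilde\theta_t\in\Theta_a$. By Lemma~\ref{lem:llr}(a), \eqref{eq:draw} and $N_{a^*}(t)\sim t$, we have $\phi_{a^*}(\tilde\theta_t)\to\phi_{a^*}(\theta)$. Hence $I_{a^*}(\theta,\tilde\theta_t)\to0$.

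Now apply Lemma~\ref{lem:llr}(c) to the actions $b\neq a^*$ with $c_b>0$, whose counts tend to infinity. Apply \eqref{eq:llr} to all the other actions, including $a^*$. With \eqref{eq:draw}, this yields for every $\eta\in(0,1)$
\[
(1-\eta)\sum_{b:\,c_b>0}c_b(t)I_b(\theta,\tilde\theta_t)\le1+C\eta\sum_bc_b+o(1).
\]
Since $c_b(t)/c_b\to1$ and $\eta$ is arbitrary, $\limsup\cI_c(\tilde\theta_t)\le1$. Hence $G_a(c)\le1$, which proves (iii).\qed

\section{Regret Analysis for Gaussian Models (Theorem~\ref{th:gauss})}
\label{app:gauss}

All sums are over $a\ne a^*$. Put
\[
\omega_a=\frac{\Delta_a^2}{2\sigma^2},\qquad S(c)=\sum_a\omega_ac_a,\qquad V(c)=\sum_ac_aY_a.
\]
When $V(c)$ is invertible on $E$, define
\[
\tau_a(c)=y_a^\top V(c)^{-1}y_a=\operatorname{tr}\big(V(c)^{-1}Y_a\big),\qquad\Psi(c)=\log\det V(c)-m\log S(c).
\]
In the semi-bandit, the two expressions for $\tau_a$ agree because $V(c)$ is diagonal. The function $\Psi$ is invariant under scaling, and $\partial_a\Psi=\tau_a-m\omega_a/S$. Let $\Psi^*=\sup\Psi$.

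\subsection{Explicit form of the conditions}

We have $E\subset\ker M_{a^*}$. For $u\in\ker M_{a^*}$, which we identify with its projection on $E$,
\[
\cI_c(\theta+u)=\frac{u^\top V(c)u}{2\sigma^2},\qquad\mu_a(\theta+u)-\mu_{a^*}(\theta+u)=\langle y_a,u\rangle-\Delta_a.
\]
If $V(c)$ is singular, its kernel contains a vector $u$ with $\langle y_a,u\rangle\neq0$ for some $a$. In the linear model this is because the $y_a$ span $E$, and in the semi-bandit one can take a coordinate vector. A multiple of $u$ then shows that $c$ is not feasible. If $V(c)$ is invertible, the infimum of $\cI_c(\theta+u)$ under the constraint $\langle y_a,u\rangle>\Delta_a$ is $\omega_a/\tau_a(c)$. Consequently,
\begin{equation}\label{eq:feas}
\cC(\theta)=\{c\succeq0:\ V(c)\succ0\text{ and }\tau_a(c)\le\omega_a\text{ for all }a\}.
\end{equation}

Let $c$ be feasible with $G_a(c)\le1$. There are points $\lambda_n=\theta+u_n+u_n'\in\Theta_a$ with $u_n\in\ker M_{a^*}$, $u_n'\to0$ and $\limsup\cI_c(\lambda_n)\le1$. The map $u\mapsto\cI_c(\theta+u)^{1/2}$ is a seminorm, so $\limsup\cI_c(\theta+u_n)\le1$. Also $\liminf\langle y_a,u_n\rangle\ge\Delta_a$. The Cauchy-Schwarz inequality gives $\Delta_a^2\le2\sigma^2\tau_a(c)$. Thus
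\begin{equation}\label{eq:tight}
c\in\cC(\theta)\text{ and }G_a(c)\le1\quad\Longrightarrow\quad\tau_a(c)=\omega_a.
\end{equation}

\subsection{Lower bound}

Let $c$ be feasible, and let $c'\succeq0$ with $V(c')\succ0$. The arithmetic-geometric mean inequality, applied to the eigenvalues of $V(c)^{-1}V(c')$, gives
\[
\frac{\det V(c')}{\det V(c)}\le\Big(\frac1m\sum_ac_a'\tau_a(c)\Big)^m\le\Big(\frac{S(c')}m\Big)^m.
\]
Taking logarithms and the supremum over $c'$, we obtain
\begin{equation}\label{eq:dual}
0\le\Psi^*-\Psi(c)\le m\log\frac{S(c)}m\qquad\text{for all }c\in\cC(\theta).
\end{equation}
In particular $S\ge m$ on $\cC(\theta)$. For a uniformly efficient algorithm, any subsequence on which $S(\E c(T))$ is bounded has a limit point of $\E c(T)$, and this point is feasible. This proves the lower bound of the theorem.

\subsection{Convergence of Thompson Sampling}

Fix a trajectory on which the conclusions of Theorem~\ref{th:main} hold. The limit points of $c(t)$ form a compact subset of $\cC(\theta)$. For large $t$, the vector $c(t)$ therefore stays in a compact set on which $V\succ0$. In particular, the number of suboptimal plays lies between two positive multiples of $\log t$.

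Let the $n$-th suboptimal play occur at round $t_n+1$ and use the action $a_n$. Put $c^n=c(t_n)$ and $s_n=\log t_n$, so that $s_n$ is of order $n$. By Theorem~\ref{th:main} and \eqref{eq:tight},
\begin{equation}\label{eq:greedy}
\tau_{a_n}(c^n)-\omega_{a_n}\longrightarrow0.
\end{equation}
The vector $c^{n+1}$ is proportional to $c^n+e_{a_n}/s_n$, where $e_a$ is a coordinate vector. Scale invariance, a Taylor expansion and \eqref{eq:greedy} give
\begin{align*}
\Psi(c^{n+1})-\Psi(c^n)&=\frac{\omega_{a_n}}{s_n}\Big(1-\frac m{S(c^n)}+o(1)\Big)\\
&\ge\frac{\omega_{a_n}}{s_n}\Big(1-e^{-(\Psi^*-\Psi(c^n))/m}-o(1)\Big).
\end{align*}
The last step uses \eqref{eq:dual} at the limit points of $(c^n)$.

Fix $\eta>0$. For large $n$, the increment is at least a positive constant times $1/n$ whenever $\Psi(c^n)<\Psi^*-\eta$. Since $\sum1/n$ diverges, the sequence is at or above $\Psi^*-\eta$ infinitely often. Its increments tend to zero and are positive below that level, so it eventually stays above $\Psi^*-2\eta$. Hence $\Psi(c^n)\to\Psi^*$.

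Let $c$ be a limit point of $(c^n)$, taken along a subsequence on which $a_n=a$ is constant. It maximizes $\Psi$, so $\partial_a\Psi(c)\le0$. By \eqref{eq:greedy}, $\tau_a(c)=\omega_a$, and therefore $S(c)\le m$. For $t_n<t\le t_{n+1}$ we have $S(c(t))\le S(c^n)+O(1/s_n)$. Thus $\limsup_tS(c(t))\le m$. With \eqref{eq:dual}, this shows that all limit points of $c(t)$ lie in the compact convex set
\[
\cC^*=\{c\in\cC(\theta):S(c)=m\}.
\]
By Theorem~\ref{th:main}(i) and dominated convergence, the distance from $c(T)$ to $\cC^*$ also tends to zero in $L^1$. So $S(c(T))\to m$ almost surely and in $L^1$. By convexity, the limit points of $\E c(T)$ lie in $\cC^*$ as well.

By \eqref{eq:dual}, each $c\in\cC^*$ maximizes $\Psi$. This means that $w_a=\omega_ac_a/m$ is a D-optimal design. If the design is unique, $\cC^*$ is a single point and the formula for the regret follows.

\subsection{Generic uniqueness and the semi-bandit bound}

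If $w$ is a D-optimal design, then $c_a=mw_a/\omega_a$ maximizes
\[
\log\det V(c)-\langle\omega,c\rangle=\Psi(c)+m\log S(c)-S(c).
\]
The maximum is a finite convex function of $\omega\succ0$, and $-c$ is a subgradient of it. The design is therefore unique wherever this function is differentiable, which is for almost every $\omega$. In the linear model, fix $\theta$, $x_{a^*}$ with $\langle x_{a^*},\theta\rangle\ne0$, and the $y_a$. Each $\Delta_a$ is then a non-constant affine function of the component of $x_a$ along $x_{a^*}$. Fubini's theorem gives uniqueness for almost every instance.

For $c\in\cC^*$ we have $\sum_ac_a\tau_a(c)=m=\sum_ac_a\omega_a$. By \eqref{eq:feas}, $\tau_a(c)=\omega_a$ whenever $c_a>0$. In the semi-bandit it follows that
\[
\sum_ac_a\Delta_a=2\sigma^2\sum_a\frac{c_a\tau_a(c)}{\Delta_a}=2\sigma^2\sum_i\frac{\sum_{a\ni i}c_a/\Delta_a}{\sum_{a\ni i}c_a},
\]
where $i$ ranges over the coordinates of $E$. This implies \eqref{eq:semi}.\qed

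\section{Regret Analysis for the PBM (Theorem~\ref{th:pbm})}
\label{app:pbm}

\subsection{A criterion for convergence}

\begin{lemma}\label{lem:sep}
Let $\cN\subset\cA\setminus\{a^*\}$, and let $D_a\in(0,\infty)$ for $a\in\cN$. Suppose that every feasible $c$ has the following two properties.
\begin{enumerate}
\item If $a\ne a^*$ and $G_a(c)\le1$, then $a\in\cN$.
\item If $c$ vanishes outside $\cN$, then $c_aD_a\ge1$ for all $a\in\cN$, with equality when $G_a(c)\le1$.
\end{enumerate}
Then $R(T)/\log T\to\sum_{a\in\cN}\Delta_a/D_a$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
The sequence $c(t)$ is bounded. By Theorem~\ref{th:main} and the first property, a suboptimal action that is played infinitely often belongs to $\cN$. All limit points therefore vanish outside $\cN$. For $a\in\cN$, the second property gives $\liminf c_a(t)\ge1/D_a$, and $c_a(t)\to1/D_a$ along the plays of $a$. Since $c_a(t)$ does not increase between two plays, $c_a(t)\to1/D_a$. Theorem~\ref{th:main}(i) gives the convergence in $L^1$.
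\end{proof}

In the PBM, we write $c_{k,l}=\sum_{a\ne a^*}c_a\mathds{1}\{a_l=k\}$.

\subsection{Known position bias}

For $k>L$, let $g_k(x)=\sum_lc_{k,l}\,d(\kappa_l\theta_k,\kappa_lx)$, and let $c$ be feasible. Raising $\theta_k$ alone to just above $\theta_L$ gives a point of $B(\theta)$, so $g_k(\theta_L)\ge1$. In particular, $g_k$ is strictly increasing on $[\theta_k,1]$.

Suppose that $G_a(c)\le1$ with $a\neq a^*$. By compactness and lower semicontinuity, there is $\lambda\in[0,1]^K$ such that $a$ is optimal for $\lambda$, $\lambda_l=\theta_l$ for $l\le L$, and $\sum_{k>L}g_k(\lambda_k)\le1$. Hence $\lambda_k\le\theta_L$ for all $k>L$, with equality for at most one $k$.

As $\kappa$ is positive and strictly decreasing, an optimal list contains $L$ largest coordinates of $\lambda$ in non-increasing order. Since $a\neq a^*$, equality does hold for some $k$. Then $a=v_{k,L}$ and $g_k(\theta_L)=1$. Lemma~\ref{lem:sep} applies with $\cN=\{v_{k,L}:k>L\}$ and $D_{v_{k,L}}=d(\kappa_L\theta_k,\kappa_L\theta_L)$, and yields \eqref{eq:known}.

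\subsection{Unknown position bias}

\paragraph*{Coordinates.}
For $2\le k\le K$, let $k^-=\min(k-1,L)$. Let $a^{(k)}$ be the list obtained from $a^*=(1,\dots,L)$ by exchanging the items $k$ and $k^-$. For $k>L$, this list is $v_{k,L}$.

Consider positive parameters $(\theta',\kappa')$ with $\kappa_1'=1$ that give $a^*$ the same law as $(\theta,\kappa)$, that is, $\kappa_l'\theta_l'=\kappa_l\theta_l$ for $l\le L$. Put $u_k=\log(\theta_k'/\theta_k)$, so that $u_1=0$. These parameters are described by the coordinates $\delta_k=u_k-u_{k^-}$, $2\le k\le K$, and
\[
\cI_c(\delta)=\sum_{k,l}c_{k,l}\,d\big(\kappa_l\theta_k,\ \kappa_l\theta_ke^{u_k-u_l}\big).
\]
This is a convex function of $\delta$ on the convex set where all click probabilities are at most one, and $\cI_c(0)=0$.

Let $\beta_k=\log(\theta_{k^-}/\theta_k)>0$. Let $\alpha_k=\log(\kappa_{k-1}/\kappa_k)>0$ for $k\le L$, and $\alpha_k=\infty$ for $k>L$. Then $\kappa'$ is non-increasing if and only if $\delta_k\ge-\alpha_k$ for all $k$. Also, $\theta_k'\le\theta'_{k^-}$ if and only if $\delta_k\le\beta_k$. Define the box and its upper faces
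\[
Q=\{\delta:-\alpha_k\le\delta_k\le\beta_k\text{ for all }k\},\qquad Q_k=\{\delta\in Q:\delta_k=\beta_k\}.
\]
On $Q$ we have $\theta_k'\le\theta_1<1$ and $\kappa_l'\le1$, so $\cI_c$ is smooth near $Q$.

\paragraph*{Consequences of feasibility.}
Let $c$ be feasible. Increasing all the coordinates of a point of $Q_k$ slightly gives a parameter in $B(\theta)$. Therefore $\cI_c\ge1$ on each face $Q_k$. Taking $\delta=\beta_ke_k$ shows in particular that $\sum_lc_{k,l}>0$ for each $k>L$.

We claim that a point $\delta\in Q$ with $\cI_c(\delta)\le1$ lies on at most one face. Otherwise it would minimize $\cI_c$ on two faces $Q_j$ and $Q_k$. Moving any one coordinate $\delta_i$ towards zero keeps the point in at least one of them. Hence $\delta_i\,\partial_i\cI_c(\delta)\le0$ for all $i$. Convexity then gives the contradiction
\[
0=\cI_c(0)\ge\cI_c(\delta)-\langle\nabla\cI_c(\delta),\delta\rangle\ge1.
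\]

\paragraph*{Actions that can be played.}
Suppose that $G_a(c)\le1$ with $a\ne a^*$. By compactness and lower semicontinuity, we find $(\theta',\kappa')\in[0,1]^{K+L}$ with the following properties:
\begin{itemize}
\item $\kappa'$ is non-increasing, $\kappa_1'=1$, and $\kappa_l'\theta_l'=\kappa_l\theta_l$ for $l\le L$;
\item $a$ lists $L$ largest coordinates of $\theta'$ in non-increasing order;
\item $\sum_{k,l}c_{k,l}\,d(\kappa_l\theta_k,\kappa'_l\theta'_k)\le1$.
\end{itemize}
The second property holds at every point of $\Theta_a$ and passes to the limit. All coordinates are positive: this follows from the first property for $\kappa'$ and for $k\le L$, and from the third for $k>L$. The point thus has coordinates $\delta$, with $\delta_k\ge-\alpha_k$ and $\cI_c(\delta)\le1$.

If $\delta\notin Q$, then $s\delta$ lies on some face $Q_k$ for some $s<1$. Convexity would give $1\le\cI_c(s\delta)\le s\,\cI_c(\delta)<1$. So $\delta\in Q$. Since $a\ne a^*$, the point lies on some face $Q_k$, and by the claim on no other. It follows that $a=a^{(k)}$ and $\delta_k=\beta_k$. This is the first property of Lemma~\ref{lem:sep}, with $\cN=\{a^{(2)},\dots,a^{(K)}\}$.

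\paragraph*{Computing the constants.}
If $c$ vanishes outside $\cN$, then $\cI_c(\delta)=\sum_kc_{a^{(k)}}\chi_k(\delta_k)$, where
\[
\chi_k(x)=\begin{cases}
d(\kappa_{k-1}\theta_k,\kappa_{k-1}\theta_ke^x)+d(\kappa_k\theta_{k-1},\kappa_k\theta_{k-1}e^{-x})&\text{if }k\le L,\\
d(\kappa_L\theta_k,\kappa_L\theta_ke^x)&\text{if }k>L.
\end{cases}
\]
Put $D_{a^{(k)}}=\chi_k(\beta_k)$. The bound $\cI_c(\beta_ke_k)\ge1$ gives $c_{a^{(k)}}D_{a^{(k)}}\ge1$. When $G_{a^{(k)}}(c)\le1$, the point $\delta$ found above gives the reverse inequality. Lemma~\ref{lem:sep} therefore applies. For $k\le L$ the gap of $a^{(k)}$ is $(\kappa_{k-1}-\kappa_k)(\theta_{k-1}-\theta_k)$, and we obtain \eqref{eq:unknown}.\qed

\section{Regret Analysis for PSRL (Theorem~\ref{th:mdp})}
\label{app:mdp}

Under every parameter in $\Theta$ and every policy, each state has positive probability at each step. The law of a trajectory under $a$ thus determines the blocks $\lambda_j$ of the triples used by $a$, and $M_a$ is the projection on these blocks. For the same reason, a policy is optimal if and only if it is greedy at every $(h,s)$.

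Let $o_a(j)$ be the probability under $\theta$ that policy $a$ visits the triple $j$, and put $n_j(c)=\sum_{a\neq a^*}c_ao_a(j)$. The chain rule for the divergence and a telescoping sum for the values give
\[
\cI_c(\lambda)=\sum_jn_j(c)\,\KL(\theta_j,\lambda_j),\qquad\Delta_a=\sum_jo_a(j)\,\mathrm{gap}_j.
\]

\paragraph*{Lower bound.}
Let $j=(h,s,u)$ be suboptimal. The function $r+V^*_{h+1}(s')$ is not constant, since otherwise all controls would tie. As $V_h^*(s)$ is its average under a law with full support, some $\nu$ with full support satisfies $g_j(\nu)>0$. Together with $g_j(\theta_j)<0$, this shows that $0<\mathcal{K}_j<\infty$.

Mix a small amount of $\nu$ into the minimizer defining $\mathcal{K}_j$, and keep all other blocks equal to those of $\theta$. This gives points of $B(\theta)$ at which $\KL(\theta_j,\lambda_j)$ tends to $\mathcal{K}_j$. Every feasible $c$ therefore satisfies
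\begin{equation}\label{eq:mdpfeas}
n_j(c)\,\mathcal{K}_j\ge1\qquad\text{for all suboptimal }j.
\end{equation}
Hence $f(\theta)\ge\sum_j\mathrm{gap}_j/\mathcal{K}_j$, where the sum is over the suboptimal triples.

\paragraph*{Policies that can be played.}
Let $c$ be feasible, and suppose that $G_a(c)\le1$ with $a\neq a^*$. By compactness, there is $\lambda$ in the closure of $\Theta$ such that $\lambda_j=\theta_j$ on the optimal triples, $\cI_c(\lambda)\le1$, and $a$ is greedy under $\lambda$ at every $(h,s)$.

Suppose that $g_j(\lambda_j)>0$ for a suboptimal $j$. Then $g_j$ vanishes at an interior point of the segment from $\theta_j$ to $\lambda_j$. Convexity gives $\KL(\theta_j,\lambda_j)>\mathcal{K}_j$, and \eqref{eq:mdpfeas} gives $\cI_c(\lambda)>1$, a contradiction. So $g_j(\lambda_j)\le0$ for all $j$, with equality on the optimal triples.

By backward induction, $V^*$ is also the optimal value function under $\lambda$. The policy $a$ then uses only triples with $g_j(\lambda_j)=0$. By \eqref{eq:mdpfeas}, each suboptimal triple of this kind contributes at least one to $\cI_c(\lambda)$. Hence $a$ uses exactly one suboptimal triple $j$, and $n_j(c)\mathcal{K}_j=1$.

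\paragraph*{Computing the constant.}
Let $a^{(j)}$ be the policy that differs from $a^*$ only by using the suboptimal triple $j$, and let $\cN$ be the set of these policies. If $c$ vanishes outside $\cN$, then $n_j(c)=c_{a^{(j)}}o_{a^{(j)}}(j)$. Lemma~\ref{lem:sep} applies with $D_{a^{(j)}}=o_{a^{(j)}}(j)\,\mathcal{K}_j$. Since $\Delta_{a^{(j)}}=o_{a^{(j)}}(j)\,\mathrm{gap}_j$, the limit of $R(T)/\log T$ is $\sum_j\mathrm{gap}_j/\mathcal{K}_j$. We have shown that this is at most $f(\theta)$. It is at least $f(\theta)$ by Theorem~\ref{th:main}(ii).\qed

\end{document}
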